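# Interpolating Predictors Are Nearly Optimal for a Typical Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-norm interpolating predictor when the response is one of $p+1$ jointly observed variables and is no more special than the other $p$. Let the response be a uniformly random direction of a Gaussian vector, and let the features be the orthogonal directions. For every covariance matrix and every sample size $n\le p-2$, we show that the average risk of the interpolator is at most $(p-1)/(p-n-1)$ times that of any other predictor. The competitor may be nonlinear and may know the spectrum, and the constant cannot be improved. No factor structure, effective rank or signal-to-noise ratio is assumed. For arbitrary data we prove a second sharp comparison, against a class that contains ridge and principal component regression with data-driven tuning. For sub-Gaussian data we obtain an oracle inequality that holds for most responses individually. Finally, for any distribution with bounded fourth moments, interpolation nearly matches oracle tuning for most of the original coordinates, except at a bounded number of scales of $n$. We determine this number up to a logarithm.

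## 1 Introduction

Given a data matrix $\mathbf X\in\mathbb R^{n\times p}$ with $p>n$ and responses $\mathbf y\in\mathbb R^n$, the generalized least squares estimator (GLS) is $\hat\alpha=\mathbf X^+\mathbf y$. When the data can be fitted exactly, it is the exact fit of smallest Euclidean norm. The theory of benign overfitting explains its occasional success through conditions on the spectrum of the features [2, 18].

Bunea, Strimas-Mackey and Wegkamp [4] argued that the joint structure of features and response also matters. They considered the factor regression model
$$X=AZ+E,\qquad y=Z^\top\beta+\varepsilon,\qquad Z\in\mathbb R^K, \tag{1}$$
with independent centered $Z$, $E$ and $\varepsilon$. When $n/K$ and $r_e(\Sigma_E)/n$ are large enough, they proved that with high probability the prediction risk satisfies
$$R(\hat\alpha)-\sigma_\varepsilon^2\lesssim \frac{\|\beta\|_{\Sigma_Z}^2}{\xi}\,\frac{r_e(\Sigma_E)}{n}+\sigma_\varepsilon^2\frac{n\log n}{r_e(\Sigma_E)}+\sigma_\varepsilon^2\frac{K\log n}{n}. \tag{2}$$
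Here $r_e$ is the effective rank and $\xi=\lambda_K(A\Sigma_ZA^\top)/\|\Sigma_E\|$. They also observed that for $p\gg n$ the GLS does about as well as principal component regression (PCR) and cross-validated ridge regression.

In [4], model (1) is introduced as a factor model for $p+1$ variables, one of which is singled out as the response. Any other could have been chosen. This suggests our question.

> How well does the GLS predict a *typical* one of the $p+1$ variables? Are the factors needed, or is it enough that the response is a variable of the same kind as the features?

We show that the factors are not needed. Write a Gaussian vector in a uniformly random orthonormal basis, and call its last coordinate the response. Let $\bar R$ be the risk averaged over the sample and the basis. Our main result, Theorem 2, is that
$$\bar R(\hat\alpha)\le\Big(1+\frac{n}{p-n-1}\Big)\inf_f\bar R(f)\qquad\text{for every covariance matrix,} \tag{3}$$
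where the infimum is over all measurable predictors. Equality holds for white noise. Thus, for a typical response, the relative cost of interpolating is largest when there is nothing to learn, and even then it is only about $n/p$.

Table 1 lists this result with three others. They remove, in turn, the Gaussian assumption, the averaging over responses, and the random basis.

| Data | Response | Competitors | Guarantee for the GLS |
|---|---|---|---|
| Gaussian (Theorem 2) | random direction, on average | all predictors | risk ratio at most $\frac{p-1}{p-n-1}$; sharp |
| Arbitrary (Theorem 6) | random direction, on average | predictors nondecreasing along $\hat\alpha$ | risk ratio at most $\frac{p^2-1}{(p-n)^2-1}$; sharp |
| Sub-Gaussian (Theorem 7) | most directions, individually | oracle choice among $M$ methods | ratio $1+Cn/p$, remainder of order $\log(2M)/n$ |
| Four moments (Theorem 8) | most original coordinates | oracle choice in a cone containing the ridge and PCR paths | regret $\epsilon+4n/p$ outside $O(\epsilon^{-1}\log\epsilon^{-1})$ scales of $n$; sharp up to the logarithm |

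*Table 1: Summary of results. No row restricts the shape of the spectrum.*

These results compare total risks, and they concern typical responses. They cannot hold for every response. For example, a response that is independent noise is badly overfitted when the spectrum of the features decays quickly [2].

The GLS has previously been compared with ridge regression under particular covariance structures [9, 11, 20], and in terms of effective ranks [21]. To our knowledge, (3) is the first comparison with all predictors that holds for all covariance matrices. Section 4.4 discusses earlier work and the ideas we take from it.

Section 2 defines the problem and describes the GLS geometrically. Section 3 treats Gaussian data and returns to factor regression. Section 4 treats general distributions. Proofs are in the Appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The row space of $B$ is $\operatorname{row}(B)$, and $r_e(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|$. The vectors $e_j$ form the standard basis. A Haar matrix is a uniformly distributed orthogonal matrix. The positive absolute constants $c,C$ may differ between occurrences.

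## 2 Singling out a response

Put $N=p+1$, and assume throughout that $1\le n\le p-2$. Let $V\in\mathbb R^N$ have second moment matrix $\Sigma=\mathbb E[VV^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The rows of $\mathbf V\in\mathbb R^{n\times N}$ are independent copies $V_1,\dots,V_n$ of $V$, independent of $V$. Each orthogonal $N\times N$ matrix $O$ defines a regression problem by
$$(X^\top,y)=V^\top O,\qquad [\mathbf X,\mathbf y]=\mathbf VO. \tag{4}$$
The response is $y=u^\top V$ with $u=Oe_N$, and the features describe the part of $V$ orthogonal to $u$. The response is noisy in general. For centered Gaussian $V$ with invertible $\Sigma$, its conditional variance given $X$ is $1/(u^\top\Sigma^{-1}u)$.

A *predictor* is a measurable function $f(x)=f(x;\mathbf X,\mathbf y)$. It may depend on the law of $V$, but it sees $O$ only through the data. Its risk and its *average risk* are
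$$R(f)=\mathbb E\big[(y-f(X))^2\mid \mathbf V,O\big],\qquad \bar R(f)=\mathbb E\,R(f),$$
where in the second expectation $O$ is Haar and independent of $(\mathbf V,V)$. We identify $\alpha\in\mathbb R^p$ with $x\mapsto x^\top\alpha$.

The predictions of the GLS, ridge regression, PCR, radial kernel methods and nearest neighbors do not change when the features are rotated. Their risk therefore depends on $O$ only through $u$, and $\bar R$ is the expected risk averaged over responses. For any other method, $\bar R$ is a lower bound on the largest expected risk over $O$.

Let $P$ be the orthogonal projection onto $\ker\mathbf V$, and put
$$H=I_N-P,\qquad h=\|Hu\|^2,\qquad d_n=\mathbb E\|PV\|^2 .$$
Thus $d_n$ is the mean squared distance from a new observation to the span of the sample. We also use the cone
$$\mathcal C=\{\alpha\in\operatorname{row}(\mathbf X):\ \alpha^\top\hat\alpha\ge0\}. \tag{5}$$
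It contains $\mathbf X^\top\varphi(\mathbf X\mathbf X^\top)\mathbf y$ for every function $\varphi\ge0$. This includes PCR, gradient flow, nonnegative multiples of $\hat\alpha$, and ridge regression with any penalty larger than $-\lambda_{\min}(\mathbf X\mathbf X^\top)$.

For $\alpha\in\mathbb R^p$, let $\nu(\alpha)=O(-\alpha^\top,1)^\top$. Then $y-X^\top\alpha=V^\top\nu(\alpha)$ and $R(\alpha)=\|\nu(\alpha)\|_\Sigma^2$.

**Lemma 1.** *Suppose $h<1$, which holds almost surely when $O$ is Haar.*

1. *The GLS interpolates, $\nu(\hat\alpha)=Pu/(1-h)$, and $1+\|\hat\alpha\|^2=1/(1-h)$.*
2. *If $\alpha=\mathbf X^\top b$, then $\nu(\alpha)=tPu+w$, where*
$$t=1+\mathbf y^\top b=1+\alpha^\top\hat\alpha,\qquad w=tHu-\mathbf V^\top b\in\operatorname{row}(\mathbf V).$$
*In particular, $t\ge1$ for $\alpha\in\mathcal C$.*

## 3 Interpolation and the optimal risk

### 3.1 Gaussian data with arbitrary covariance

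**Assumption 1.** $V$ is a centered Gaussian vector. Its covariance $\Sigma$ may be singular.

**Theorem 2 (Main result).** *Suppose Assumption 1 holds, and let $\tau_n=d_n/(p+1-n)$. Then*
$$\inf_f\bar R(f)\ge\tau_n\qquad\text{and}\qquad \bar R(\hat\alpha)=\frac{p-1}{p-n-1}\,\tau_n . \tag{6}$$
*Hence (3) holds, with equality for $\Sigma=I_N$. Moreover, every predictor with $\bar R(f)\le\bar R(\hat\alpha)$ satisfies*
$$\mathbb E\big(f(X)-X^\top\hat\alpha\big)^2\le\frac{4n}{p-1}\,\bar R(\hat\alpha). \tag{7}$$

By (7), when $p\gg n$ a method can match the GLS only by making almost the same predictions.

The proof rests on an identity in law. After a random rotation, a Gaussian matrix with independent rows is exactly a mixture of Gaussian matrices with independent columns.

**Lemma 3.** *Let $m\le N$. Let $G$ be an $m\times N$ standard Gaussian matrix, let $O$ be Haar, and let $U$ consist of the first $m$ rows of another Haar matrix, all three independent. With $T=U\Sigma U^\top$,*
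$$G\Sigma^{1/2}O\ \overset{d}{=}\ T^{1/2}G .$$

Take $m=n+1$, so that the last row is the new observation. Given $T$, the $p$ features form an independent sample from the distribution that also generates the response column. An oracle who knew $T$ would predict $y$ by a linear combination of $y_1,\dots,y_n$. The GLS estimates the $n$ weights of that combination by ordinary least squares from $p$ observations. The term $n/(p-n-1)$ is the classical cost of doing so.

**Remark 1.** If all of $V$ served as features, $y=u^\top V$ would be a noiseless linear target with an isotropic prior. Minimum-norm interpolation is well known to be the Bayes rule there, with risk $d_n/N$. This gives no lower bound for (4), because deleting the direction $u$ from the features can reveal information about $y$. Remark 2 gives a sub-Gaussian example in which it reveals $y$ exactly.

### 3.2 The spectrum and factor regression

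Let $\bar\lambda_k=(N-k)^{-1}\sum_{i>k}\lambda_i$. The quantity $d_n$ is also the mean squared error of the randomized range finder applied to $\Sigma^{1/2}$. The next bound is a variant of Theorem 10.5 of Halko, Martinsson and Tropp [8].

**Proposition 4.** *Under Assumption 1, $\tau_n\ge\bar\lambda_n$, and for $0\le K\le n-2$,*
$$\tau_n\le\frac{n-1}{n-K-1}\,\bar\lambda_K .$$

Since $\bar R(0)=\operatorname{tr}(\Sigma)/N$, the lower bound shows that every predictor has
$$\bar R(f)\ge\big(1-n/r_e(\Sigma)\big)\bar R(0).$$
Theorem 1 of [4] shows that the GLS has nearly the null risk when the effective rank is much larger than $n$. For a typical response, no method does appreciably better in that regime.

**Corollary 5.** *Let $V=(X^\top,y)^\top$ be the vector of a Gaussian model (1) with $K\le n-2$. Then*
$$\bar R(\hat\alpha)-\inf_f\bar R(f)\le\frac{n}{p-n-1}\cdot\frac{n-1}{n-K-1}\cdot\frac{\operatorname{tr}(\Sigma_E)+\sigma_\varepsilon^2}{p+1-K}. \tag{8}$$
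*If $\Sigma_E=\sigma_\varepsilon^2I_p$, the last factor can be replaced by $\sigma_\varepsilon^2$, and*
$$\bar R(\hat\alpha)\le\sigma_\varepsilon^2\Big(1+\frac{n}{p-n-1}\Big)\Big(1+\frac{K}{n-K-1}\Big).$$

In the isotropic case, each rotated problem (4) is again a model (1), with the same factors and noise level and with rotated loadings. The signal-to-noise ratio does not appear in the corollary. Of the three sources of error in (2), only the one of order $n/p$ is a cost of interpolating. On average, whatever the GLS loses through weak or numerous factors is lost by every method. The ratio bound (3) remains valid when $K\ge n$.

## 4 Minimum $\ell_2$-norm prediction under general distributions

### 4.1 Arbitrary data

Without Assumption 1, the competitors must be restricted.

**Remark 2.** Let $V$ be uniform on $\{-1,1\}^N$. Then $y^2=N-\|X\|^2$ is observed. Also $X^\top X_1+yy_1=V^\top V_1$ is an integer. This determines the sign of $y$ unless $2yy_1$ is an integer, which has probability zero for Haar $O$. Hence $\inf_f\bar R(f)=0$, although every linear predictor has risk at least one.

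A mild condition excludes such predictors. For $L\ge0$, call $f$ *$L$-aligned* if, for all data and all $x$,
$$s\mapsto f(x+s\hat\alpha)+L\|\hat\alpha\|s\quad\text{is nondecreasing.}$$
Every predictor that is $L$-Lipschitz in $x$ is $L$-aligned. Every estimator with values in $\mathcal C$ is $0$-aligned, however it is tuned from the data.

**Theorem 6.** *Fix any vectors $V_1,\dots,V_n,V\in\mathbb R^N$, and take expectations over a Haar matrix $O$ only. Then*
$$\mathbb E(y-X^\top\hat\alpha)^2\le\frac{p-1}{(p-n)^2-1}\,\|PV\|^2, \tag{9}$$
*with equality if $\mathbf V$ has rank $n$. Every $L$-aligned predictor satisfies*
$$\mathbb E(y-f(X))^2\ge\Big(1-2L\sqrt{\frac{n}{p+1-n}}\Big)\frac{\|PV\|^2}{p+1}. \tag{10}$$
*Consequently, for every distribution of the data and every $0$-aligned $f$,*
$$\bar R(\hat\alpha)\le\frac{p^2-1}{(p-n)^2-1}\,\bar R(f).$$

The vectors are arbitrary, so the observations may be dependent and the new one may come from another distribution. In this generality the constant is sharp. Equality holds for $f=0$ when $V_1,\dots,V_n$ are linearly independent and orthogonal to $V$.

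The proof uses a symmetry: given the training data, the law of $(X,y)$ is invariant under reflection in the interpolating hyperplane $\{y=x^\top\hat\alpha\}$.

### 4.2 An oracle inequality for individual responses

An average leaves open that one method beats the GLS on half of the responses while another beats it on the rest. We now bound such gains. Consider $M$ estimators
$$\tilde\alpha_l=\mathbf X^\top b_l(\mathbf X\mathbf X^\top,\mathbf y)\in\mathcal C,\qquad l=1,\dots,M, \tag{11}$$
with measurable $b_l$. All the examples following (5) have this form, as do their cross-validated versions.

**Assumption 2.** $V=\Sigma^{1/2}\tilde V$, where $\tilde V$ is isotropic and its sub-Gaussian norm is bounded by an absolute constant. Its coordinates may be dependent.

**Theorem 7.** *Let $\eta\in(0,1)$ and let $O$ be Haar.*

1. *For every $\Sigma$ and every fixed $\mathbf V$, with probability at least $1-\eta$,*
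$$R(\hat\alpha)\le(1+\|\hat\alpha\|^2)^2\Big\{\min_{l\le M}R(\tilde\alpha_l)+\frac{2\|P\Sigma P\|}{p+1-n}\log\frac{2M}{\eta}\Big\}.$$
2. *Suppose Assumption 2 holds, $p\ge2n$ and $0\le K\le cn$. With probability at least $1-\eta-Ce^{-cn}$,*
$$R(\hat\alpha)\le\Big(1+\frac{Cn}{p}\Big)\min_{l\le M}R(\tilde\alpha_l)+C\bar\lambda_K\,\frac{\log(2M/\eta)}{n}. \tag{12}$$

The minimum is taken with knowledge of the true risks for the response at hand. The remainder has the order familiar from model selection aggregation [19], and the GLS attains it without computing any candidate. The factor $\bar\lambda_K$ is at most $\operatorname{tr}(\Sigma)/N$. Under model (1) with isotropic noise it equals $\sigma_\varepsilon^2$.

### 4.3 The original coordinates

We now drop the random basis. For $j\le N$, take the coordinate $V_{(j)}$ as the response and the other coordinates as features. Write $R_j$, $\hat\alpha_j$ and $\mathcal C_j$ for the risk, the GLS and the cone (5) of this problem. Define
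$$\Delta_j=R_j(\hat\alpha_j)-\inf_{\alpha\in\mathcal C_j}R_j(\alpha)\ge0,\qquad \operatorname{Reg}_n=\frac1N\sum_{j=1}^N\mathbb E\min(\Delta_j,1).$$
The benchmark is an oracle who knows $\Sigma$ and chooses the best vector in the whole cone, separately for each response and each sample. For $\delta\in(0,1]$, the expected fraction of coordinates with $\Delta_j\ge\delta$ is at most $\operatorname{Reg}_n/\delta$.

**Assumption 3.** $\mathbb EV_{(j)}^2\le1$ and $\mathbb EV_{(j)}^4\le\kappa$ for all $j$, where $\kappa\ge1$.

**Theorem 8.** *Under Assumption 3, for every $0\le K\le n$,*
$$\operatorname{Reg}_n\le\sqrt{\frac{\kappa K}{n}}+\frac1N\sum_{K<i\le n}\lambda_i+\frac{4n}{N}. \tag{13}$$
*Consequently, for each $\epsilon\in(0,1)$, the inequality $\operatorname{Reg}_n\le\epsilon+4n/N$ holds for all $n$ outside at most*
$$\frac2\epsilon\log_2\frac{16\kappa}{\epsilon^2}$$
*of the intervals $[2^k,2^{k+1})$, $k=0,1,\dots$.*

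The bound on the number of exceptional scales does not depend on the dimension or on the dependence between coordinates. If model (1) also holds with $K\le n$, then $\lambda_{K+1}\le\max(\|\Sigma_E\|,1)$, and (13) gives
$$\operatorname{Reg}_n\le\sqrt{\kappa K/n}+(5+\|\Sigma_E\|)\,n/N$$
with no exceptional scales. In general, order $1/\epsilon$ exceptional scales can occur.

**Proposition 9.** *For every integer $J\ge1$ and every sufficiently large multiple $N$ of $J2^{J+1}$, there is a distribution on $\{-1,1\}^N$ with $\operatorname{Reg}_n\ge c/J$ for each $n\in\{2J,4J,\dots,2^JJ\}$.*

### 4.4 Comparison to existing results

*Factor regression.* The works [3, 4] bound the risks of the GLS and PCR from above, and Stojnic [17] gives an exact asymptotic risk analysis. Dang, Patil and Rinaldo [6] obtain minimax rates, and optimal rates among spectral methods, for noisy features when $p\asymp n$. Theorem 2 addresses the interpolator itself. It has an exact finite-sample constant and needs no model, at the price of averaging over the response.

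*The cost of interpolating.* The optimal ridge penalty can be zero or negative under latent structure [9, 11, 18, 20], and inflating the GLS can improve it [7]. Theorems 6 and 7 limit these gains for typical responses. Zhou, Simon, Vardi and Srebro [21] bound the ratio of the ridgeless risk to the best ridge risk under a Gaussian universality ansatz. Their bound is uniform over responses and depends on the spectrum. Ours is uniform over spectra and covers all competitors. Cheng, Duchi and Kuditipudi [5] show that near-optimal estimators must nearly interpolate in proportional linear models with small noise. Ayme and Loureiro [1] study the best average risk among rules that are linear in $\mathbf y$.

*Varying the response.* The closest setting is that of Wortsman, Gerace, Loureiro and Lu [22], who regress each coordinate on the others by ridge regression. They compute the limit of the averaged risk when $p\asymp n$, $\|\Sigma\|$ is bounded and the whitened coordinates are independent. They compare it with principal component analysis for spiked and autoregressive covariances. Part 1 of Lemma 1 is the ridgeless form of a formula in [15, 22].

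*Methods.* Shen, Ding, Sekhon and Yu [14] showed that minimum-norm regressions along the rows and along the columns of a panel give the same prediction. They treat randomness along rows and along columns as different models. Lemma 3 shows that a randomly rotated Gaussian model of the first kind is a mixture of models of the second kind. It is an instance of the weak commutation of invariant random matrices [10]. The factor $n/(p-n-1)$ is classical in Gaussian regression [16].

## References

[1] A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

[2] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.

[4] F. Bunea, S. Strimas-Mackey and M. Wegkamp. Interpolating predictors in high-dimensional factor regression. arXiv:2002.02525.

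[5] C. Cheng, J. Duchi and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. arXiv:2202.09889.

[6] H. Dang, P. Patil and A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[7] J. Freeman. Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206.

[8] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[9] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

[10] J. Ipsen and M. Kieburg. Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. *Phys. Rev. E*, 2014.

[11] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

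[12] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[13] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] D. Shen, P. Ding, J. Sekhon and B. Yu. Same root different leaves: time series and cross-sectional methods in panel data. arXiv:2207.14481.

[15] H. Steck. Embarrassingly shallow autoencoders for sparse data. *WWW*, 2019.

[16] C. Stein. Multiple regression. In *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[17] M. Stojnic. Ridge interpolators in correlated factor regression models: exact risk analysis. arXiv:2406.09183.

[18] A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[19] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[20] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

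[21] L. Zhou, J. Simon, G. Vardi and N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*, 2024.

[22] A. Wortsman, F. Gerace, B. Loureiro and Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

## A Proofs for the main text

We use the following standard facts; see [13] for the distribution theory.

**(F1)** Let $u$ be uniform on the unit sphere of $\mathbb R^N$, and let $P$ be a projection of rank $q\ge3$. Then $\theta=Pu/\|Pu\|$ is uniform on the unit sphere of the range of $P$, and is independent of $(I-P)u$. Moreover,
$$\mathbb E\|Pu\|^2=\frac qN,\qquad \mathbb E\|Pu\|^{-2}=\frac{N-2}{q-2},\qquad \mathbb P\big(|a^\top\theta|>t\|a\|\big)\le2e^{-qt^2/2}$$
for fixed $a\in\mathbb R^N$ and $t>0$.

**(F2)** If $G$ is an $m\times N$ standard Gaussian matrix with $m\le N$, then $(GG^\top)^{-1/2}G$ is independent of $GG^\top$ and has the law of the first $m$ rows of a Haar matrix.

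**(F3)** If the $p\ge n+2$ columns of $B$ are independent $\mathcal N(0,S)$ vectors in $\mathbb R^n$ with $S$ invertible, then $\mathbb E(BB^\top)^{-1}=S^{-1}/(p-n-1)$.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** The map $\nu$ is a bijection from $\mathbb R^p$ onto $\{v:u^\top v=1\}$, and $\|\nu(\alpha)\|^2=1+\|\alpha\|^2$. Since $\mathbf V\nu(\alpha)=\mathbf y-\mathbf X\alpha$, the vector $\alpha$ interpolates exactly when $\nu(\alpha)\in\ker\mathbf V$. By the Cauchy–Schwarz inequality, the shortest $v\in\ker\mathbf V$ with $u^\top v=1$ is $Pu/\|Pu\|^2$. As $\|Pu\|^2=1-h$, part 1 follows.

Let $O_1$ be the first $p$ columns of $O$. If $\alpha=\mathbf X^\top b$, then
$$O_1\alpha=(I-uu^\top)\mathbf V^\top b=\mathbf V^\top b-(\mathbf y^\top b)u.$$
Hence $\nu(\alpha)=u-O_1\alpha=tu-\mathbf V^\top b=tPu+w$. Finally, $\mathbf y^\top b=\hat\alpha^\top\mathbf X^\top b=\hat\alpha^\top\alpha$. ∎

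### A.2 Proofs for Section 3

**Proof of Lemma 3.** Both laws are invariant under multiplication by a fixed orthogonal matrix on either side. For left multiplication of $T^{1/2}G$ by $Q$, this follows from
$$QT^{1/2}G=(QTQ^\top)^{1/2}QG,\qquad (QU,QG)\overset d=(U,G).$$
The other three invariances are immediate. Such a law is unchanged by multiplication with independent Haar matrices on both sides. By the singular value decomposition, it is therefore determined by the law of the singular values.

Put $W=GG^\top$, which is independent of $T$. By (F2), the Gram matrix $G\Sigma G^\top$ of the rows of $G\Sigma^{1/2}O$ has the law of $W^{1/2}TW^{1/2}$. The Gram matrix of the rows of $T^{1/2}G$ is $T^{1/2}WT^{1/2}$. These two matrices are $BB^\top$ and $B^\top B$ for the square matrix $B=W^{1/2}T^{1/2}$, so they have the same eigenvalues. ∎

**Proof of Theorem 2.** If $\operatorname{rank}\Sigma\le n$, then $PV=0$ almost surely. Thus $d_n=0$, Lemma 1 gives $X^\top\hat\alpha=y$ almost surely, and (6) and (7) follow.

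Suppose now that $\operatorname{rank}\Sigma\ge m=n+1$. The array
$$\begin{pmatrix}\mathbf X&\mathbf y\\X^\top&y\end{pmatrix}$$
has the law of $G\Sigma^{1/2}O$, and it has rank $m$ almost surely. All quantities in the theorem depend only on this law. In particular, $\|PV\|$ is the distance from the last row to the span of the others. By Lemma 3 we may take the array to be $T^{1/2}G$, and $T$ is then almost surely invertible.

Partition $T$ into blocks of sizes $n$ and $1$, and put
$$\omega=T_{11}^{-1}T_{12},\qquad \tau=T_{22}-T_{21}T_{11}^{-1}T_{12}.$$
Given $T$, the columns of the array are independent $\mathcal N(0,T)$ vectors. Hence
$$X=\mathbf X^\top\omega+\sqrt\tau\,\zeta,\qquad y=\mathbf y^\top\omega+\sqrt\tau\,\zeta_0, \tag{14}$$
where $(\zeta,\zeta_0)\in\mathbb R^{p}\times\mathbb R$ is standard Gaussian and independent of $(T,\mathbf X,\mathbf y)$.

*The mean of $\tau$.* By (14), given $(T,\mathbf X,\mathbf y)$, the squared distance from the last row to the span of the others has the law $\tau\chi^2_{N-n}$. Therefore $\mathbb E\tau=d_n/(N-n)=\tau_n$.

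*The lower bound.* The variable $\zeta_0$ is independent of $(T,\mathbf X,\mathbf y,X)$. So every predictor satisfies
$$\bar R(f)=\tau_n+\mathbb E\big(f(X)-\mathbf y^\top\omega\big)^2\ge\tau_n. \tag{15}$$

*The risk of the GLS.* Since $\mathbf X\hat\alpha=\mathbf y$, (14) gives $X^\top\hat\alpha-\mathbf y^\top\omega=\sqrt\tau\,\zeta^\top\hat\alpha$. Given $T$, the vector $\mathbf y\sim\mathcal N(0,T_{11})$ is independent of $\mathbf X$. By (F3),
$$\mathbb E\big[\|\hat\alpha\|^2\mid T\big]=\mathbb E\big[\mathbf y^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf y\mid T\big]=\frac{n}{p-n-1}.$$
Thus
$$D:=\mathbb E(X^\top\hat\alpha-\mathbf y^\top\omega)^2=\frac{n\,\tau_n}{p-n-1},$$
and (15) gives the second part of (6). For $\Sigma=I_N$ we have $\tau_n=1=\bar R(0)$, so (3) is an equality.

*Proof of (7).* If $\bar R(f)\le\bar R(\hat\alpha)$, then (15) gives $\mathbb E(f(X)-\mathbf y^\top\omega)^2\le D$. By the triangle inequality in $L^2$, the left side of (7) is at most $4D=4n\bar R(\hat\alpha)/(p-1)$. ∎

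**Proof of Proposition 4.** The projection $P$ has rank at least $N-n$. Hence $d_n=\mathbb E\operatorname{tr}(P\Sigma)\ge\sum_{i>n}\lambda_i$, which is the lower bound.

For the upper bound we may assume that $\operatorname{rank}\Sigma\ge m=n+1$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. In the notation of the previous proof,
$$\tau=\min\{x^\top U\Sigma U^\top x:\ x_m=1\}.$$
Write $U=[U_1,U_2]$, where $U_1$ has $K$ columns. Let $Q$ project onto $\ker U_1^\top$, a uniformly random subspace of $\mathbb R^m$ of dimension $m-K\ge3$. The vector $x=Qe_m/\|Qe_m\|^2$ has $x_m=1$, and (F1) gives $\mathbb E\|x\|^2=(n-1)/(n-K-1)$.

Since $U_1^\top x=0$ and $UU^\top=I_m$, the vector $U_2^\top x$ has length $\|x\|$. Given $U_1$, it is spherically symmetric in $\mathbb R^{N-K}$. Therefore
$$\tau_n\le\mathbb E[x^\top U\Sigma U^\top x]=\bar\lambda_K\,\mathbb E\|x\|^2.\qquad∎$$

**Proof of Corollary 5.** Under (1), $\Sigma$ is the sum of a positive semi-definite matrix $\Sigma_0$ of rank at most $K$ and $\operatorname{diag}(\Sigma_E,\sigma_\varepsilon^2)$. Taking the trace of $\Sigma$ on $\ker\Sigma_0$ gives
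$$\sum_{i>K}\lambda_i\le\operatorname{tr}(\Sigma_E)+\sigma_\varepsilon^2.$$
In the isotropic case $\lambda_i=\sigma_\varepsilon^2$ for $i>K$. Now combine (6) with Proposition 4. ∎

### A.3 Proofs for Section 4

In the next two proofs, $q=\operatorname{rank}P\ge N-n\ge3$ and $\theta=Pu/\|Pu\|$.

**Proof of Theorem 6.** By Lemma 1, $(y-X^\top\hat\alpha)^2=(\theta^\top V)^2/\|Pu\|^2$. By (F1), its expectation is
$$\frac{\|PV\|^2}{q}\cdot\frac{N-2}{q-2}.$$
This proves (9), with equality when $q=N-n$.

*The reflection symmetry.* Let $\Gamma$ be independent of $O$ and uniform on the group of orthogonal matrices that fix $\operatorname{row}(\mathbf V)$ pointwise. Then $\Gamma O$ is Haar and $\mathbf V\Gamma O=\mathbf VO$. We may therefore replace the new observation by $V^*=\Gamma^\top V$ without changing the joint law of training and test data. Note that $\|PV^*\|=\|PV\|$.

Condition on $O$. This fixes the training data, $\hat\alpha$ and $f$. The reflection $I-2\theta\theta^\top$ belongs to the group, so $V^*$ has the same conditional law as
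$$(I-2\theta\theta^\top)V^*=V^*-s\,\nu(\hat\alpha),\qquad s=2u^\top PV^*,$$
where we used Lemma 1. If $V^*$ has coordinates $(X,y)$ in the basis $O$, its reflection has coordinates $(X+s\hat\alpha,\,y-s)$.

*The lower bound.* Let $r$ and $r'$ be the prediction errors of $f$ at these two points. Then
$$r-r'=s+f(X+s\hat\alpha)-f(X),$$
and alignment gives $|r-r'|\ge(1-L\|\hat\alpha\|)_+|s|$. Since $(r^2+r'^2)/2\ge(r-r')^2/4$ and $(1-a)_+^2\ge1-2a$,
$$\mathbb Er^2\ge\mathbb E\big[(1-2L\|\hat\alpha\|)(1-h)(\theta^\top V^*)^2\big].$$
By Lemma 1, $\|\hat\alpha\|(1-h)=\sqrt{h(1-h)}$. By (F1), $\theta$ is independent of $(h,\Gamma)$. So the right side equals
$$\frac{\|PV\|^2}{q}\Big(\frac qN-2L\,\mathbb E\sqrt{h(1-h)}\Big).$$
The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{h(1-h)}\le\sqrt{q(N-q)}/N$. As $(N-q)/q\le n/(N-n)$, (10) follows. Integrating (9) and (10) over the data gives the last claim. ∎

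**Proof of Theorem 7.** *Part 1.* We have
$$\mathbf y=\mathbf VHu,\qquad \mathbf X\mathbf X^\top=\mathbf V\mathbf V^\top-\mathbf y\mathbf y^\top.$$
Hence each $b_l$ is a function of $Hu$. By Lemma 1, $\nu(\tilde\alpha_l)=t_lPu+w_l$, where $t_l\ge1$ and $w_l$ are functions of $Hu$.

Let $z_l=w_l/\|w_l\|_\Sigma$, with $z_l=0$ if $\|w_l\|_\Sigma=0$. Then
$$R(\tilde\alpha_l)\ge\min_{a\in\mathbb R}\|Pu+az_l\|_\Sigma^2=\|Pu\|_\Sigma^2-(u^\top P\Sigma z_l)^2\ge(1-h)^2R(\hat\alpha)-(\theta^\top P\Sigma z_l)^2.$$
Also $\|P\Sigma z_l\|^2\le\|P\Sigma^{1/2}\|^2=\|P\Sigma P\|$. Condition on $Hu$, and apply the tail bound in (F1) to each $l$. With probability at least $1-\eta$,
$$\max_{l\le M}(\theta^\top P\Sigma z_l)^2\le\frac{2\|P\Sigma P\|}{q}\log\frac{2M}{\eta}.$$
Since $(1-h)^{-1}=1+\|\hat\alpha\|^2$, part 1 follows.

*Part 2.* Given $\mathbf V$, the variable $\|\hat\alpha\|^2=h/(1-h)$ is distributed as a ratio $\chi^2_{N-q}/\chi^2_q$ of independent variables. Here $N-q\le n$ and $q\ge p/2\ge n$. Standard chi-square tail bounds give $\|\hat\alpha\|^2\le8n/p$ with probability at least $1-2e^{-cn}$.

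Put $S=\sum_{i>K}\lambda_i$. It remains to show that $\|P\Sigma P\|\le CS/n$ with probability at least $1-2e^{-cn}$, which is a standard low-$M^*$ estimate. Let $\tilde{\mathbf V}$ have rows $\tilde V_i$. The deviation inequality of [12] states that for a bounded set $\mathcal T$ containing $0$ and for $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in\mathcal T}\Big|\|\tilde{\mathbf V}x\|-\sqrt n\|x\|\Big|\le C_0\Big(\mathbb E\sup_{x\in\mathcal T}g^\top x+t\sup_{x\in\mathcal T}\|x\|\Big).$$
Here $g$ is standard Gaussian, and $C_0$ depends only on the sub-Gaussian norm.

For $\rho>0$ take $\mathcal T=\{\Sigma^{1/2}v:\|v\|\le1,\ \|v\|_\Sigma\le\rho\}$. Splitting off the first $K$ eigendirections gives
$$\mathbb E\sup_{x\in\mathcal T}g^\top x\le\rho\sqrt K+\sqrt S.$$
If $\|P\Sigma P\|\ge\rho^2$, then $\mathcal T$ contains a point $x$ with $\|x\|=\rho$ and $\tilde{\mathbf V}x=0$. On the deviation event this forces
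$$\rho\sqrt n\le C_0\big(\rho\sqrt K+\sqrt S+t\rho\big).$$
Take $t^2=cn$ and $K\le cn$ with $c\le1/(16C_0^2)$. The last inequality then implies $\rho^2\le4C_0^2S/n$. So for each $\rho^2>4C_0^2S/n$ we have $\mathbb P(\|P\Sigma P\|\ge\rho^2)\le2e^{-cn}$. Letting $\rho^2$ decrease to $4C_0^2S/n$ proves the estimate.

Finally, $S/(N-n)\le2\bar\lambda_K$. Substituting both estimates in part 1 gives (12). ∎

**Proof of Theorem 8.** Let $\Pi$ project onto $\Sigma^{1/2}\operatorname{row}(\mathbf V)$, so that $\operatorname{rank}\Pi\le n$. Put
$$h_j=\|He_j\|^2,\qquad g_j=\|\Pi\Sigma^{1/2}Pe_j\|^2.$$

*A bound for each coordinate.* We claim that
$$\min(\Delta_j,1)\le g_j+4h_j. \tag{16}$$
This is clear if $h_j=1$. Otherwise apply Lemma 1 with a permutation matrix $O$ and $u=e_j$. For $\alpha\in\mathcal C_j$ it gives $t\ge1$ and $w\in\operatorname{row}(\mathbf V)$ with
$$R_j(\alpha)=\|\Sigma^{1/2}(tPe_j+w)\|^2\ge\|(I-\Pi)\Sigma^{1/2}Pe_j\|^2=(1-h_j)^2R_j(\hat\alpha_j)-g_j.$$
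Since $\inf_{\mathcal C_j}R_j\le R_j(0)\le1$ and $1-(1-h_j)^2\le2h_j$, we get $(1-h_j)^2\Delta_j\le g_j+2h_j$. Also $\min(\Delta_j,1)\le(1-h_j)^2\Delta_j+2h_j$. Together these prove (16).

*Summing over coordinates.* We have $\sum_jh_j\le n$. Let $B=\Sigma^{1/2}P\Sigma^{1/2}$, so that $0\preceq B\preceq\Sigma$. Then
$$\sum_jg_j=\operatorname{tr}(\Pi B)\le\sum_{i\le n}\lambda_i(B)\le\sqrt K\,\|B\|_F+\sum_{K<i\le n}\lambda_i.$$
With $\hat\Sigma=\mathbf V^\top\mathbf V/n$ we have $P\hat\Sigma=0$. Thus $\|B\|_F=\|P\Sigma P\|_F\le\|\Sigma-\hat\Sigma\|_F$, and
$$\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le\frac{\mathbb E\|V\|^4}{n}\le\frac{\kappa N^2}{n}.$$
Averaging (16) now gives (13).

*Counting exceptional scales.* Put $a=\epsilon^2/(4\kappa)$ and $K=\lfloor an\rfloor$. The first term of (13) is then at most $\epsilon/2$. For $n\in[2^k,2^{k+1})$, the second is at most
$$\mu_k=\frac1N\sum_{a2^k<i<2^{k+1}}\lambda_i.$$
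Each index $i$ occurs in at most $\log_2(4/a)$ of these sums, and $\operatorname{tr}(\Sigma)\le N$. So $\sum_k\mu_k\le\log_2(16\kappa/\epsilon^2)$. At most $(2/\epsilon)\log_2(16\kappa/\epsilon^2)$ of the $\mu_k$ can therefore exceed $\epsilon/2$. ∎

**Proof of Proposition 9.** Let half of the coordinates be independent random signs, called noise coordinates. Divide the others into $J$ groups of equal size. Group $l$ consists of $2^l$ further independent signs, each repeated equally often.

Fix $l$, and put $K=2^l$ and $n=JK$. Each sign of group $l$ is repeated $r=N/(2n)$ times. Let $z_1,\dots,z_K\in\{-1,1\}^n$ be the sample values of these signs.

Take a noise coordinate $j$ as the response. Then $R_j(\alpha)=1+\|\alpha\|_{\Sigma_X}^2$, where $\Sigma_X$ is the covariance of the features, so $\Delta_j=\|\hat\alpha_j\|^2_{\Sigma_X}$. Let $\mathcal A$ be the event that the $n\times n$ Gram matrix formed from the other $N/2-1$ noise coordinates dominates $(N/4)I_n$. By the law of large numbers, $\mathbb P(\mathcal A)\ge1/2$ for each $l\le J$ once $N$ is large.

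On $\mathcal A$, the contribution of group $l$ gives
$$\Delta_j\ge\|F\mathbf y\|^2,\qquad\text{where $F$ has rows } r\,z_k^\top(\mathbf X\mathbf X^\top)^{-1},\quad k\le K.$$
On the same event, $\|F\|_F^2\le16Kr^2n/N^2=4/J\le4$.

Put $\Omega_k=\mathbf X\mathbf X^\top-rz_kz_k^\top$. The pair $(\Omega_k,\mathbf 1_{\mathcal A})$ is independent of $z_k$. On $\mathcal A$ we have $rz_k^\top\Omega_k^{-1}z_k\le2$. By the Sherman–Morrison formula, row $k$ of $F$ therefore has norm at least $r\|\Omega_k^{-1}z_k\|/3$. Since $\operatorname{tr}(\Omega_k)\le nN$, Jensen's inequality gives $\operatorname{tr}(\Omega_k^{-2})\ge n/N^2$. Hence
$$\mathbb E\big[\|F\|_F^2\,\mathbf 1_{\mathcal A}\big]\ge\frac12\cdot\frac{Kr^2n}{9N^2}=\frac1{72J}.$$

Given $\mathbf X$, the variable $Y=\|F\mathbf y\|^2$ has mean $\|F\|_F^2$ and second moment at most $3\|F\|_F^4$. Now use $\min(Y,1)\ge Y/6-Y^2/144$ and $\|F\|_F^2\le4$. On $\mathcal A$, they give
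$$\mathbb E[\min(Y,1)\mid\mathbf X]\ge\|F\|_F^2/12.$$
Thus $\mathbb E\min(\Delta_j,1)\ge1/(864J)$ for half of the coordinates, and $\operatorname{Reg}_n\ge1/(1728J)$. ∎
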